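\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Toeholds of arbitrary size]{Toeholds of arbitrary size:\\ Sharp bounds for the investor's gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor makes an unconditional tender offer to shareholders who own one share each and play a symmetric equilibrium. Banakh, Banakh, Vovk and Trisch showed that, under simple majority, buying one share in advance raises the probability of takeover and leaves the expected profit unchanged. We treat toeholds of any size in a firm with $N$ shares, whose final value is any nondecreasing function of the investor's stake, rising from $0$ to $1$. The toehold may be bought in any finite market in which the investor can abstain, sales are voluntary and final, and the toehold is disclosed before the offer. In every Nash equilibrium of such a market the investor's expected gain over the no-toehold strategy lies between $0$ and $1-\frac1{10\sqrt N}$. The upper bound is sharp up to the constant $10$, and the gain is zero whenever the value is determined by a single control threshold. We also determine exactly when a one-share toehold leaves the profit unchanged. Finally, if $K<N$ shares secure the full value, we show that a toehold of $t$ shares leaves a probability of failure of at most $\exp\big(1-\frac{(N-K)t^2}{2KN}\big)$, with the best constant in the exponent.
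\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the value of a toehold, that is, of the shares which an outside investor acquires before making a tender offer for the rest of a firm. The firm is widely held: each of its $N$ shareholders owns one share. A shareholder who expects the takeover to succeed prefers to keep her share and profit from the new management, so the investor earns something only because each shareholder may be pivotal. Can he earn more by buying some shares first, from owners who understand his plans?

The free-rider problem behind this question is due to Grossman and Hart \cite{GH}. Its version with finitely many shareholders was studied by Bagnoli and Lipman \cite{BL}, Holmstr\"om and Nalebuff \cite{HN} and, for repeated offers, Harrington and Prokop \cite{HP}. Toeholds have been examined under private information, noise trading and competition between bidders; see Shleifer, Vishny \cite{SV}, Hirshleifer, Titman \cite{HT}, Kyle, Vila \cite{KV}, Bulow, Huang, Klemperer \cite{BHK}, Betton, Eckbo, Thorburn \cite{BET}, Naboulsi \cite{N}. In particular, \cite{SV} and \cite{HT} find in other models that a larger initial stake makes a takeover more likely. A share value which increases with the bidder's final stake appears, with atomistic shareholders, in Burkart, Gromb, Panunzi \cite{BGP}. The closest work is that of Banakh, Banakh, Vovk and Trisch \cite{BBVT}. They consider $2n+1$ shareholders, simple majority, and one share bought at the price of the no-toehold offer. They prove that this purchase changes neither the expected profit nor the probability that a shareholder tenders, while it raises the probability of takeover by about $\frac1{2\sqrt{\pi n}}$.

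We keep the tender offer of \cite{BL,BBVT}, including the restriction to symmetric equilibria, and remove three other restrictions. The toehold has any size, the value of a share is any nondecreasing function of the investor's final stake (normalized to rise from $0$ to $1$), and the toehold is bought in an arbitrary finite market with voluntary and final sales, from which the investor may abstain, and is disclosed before the offer. In this generality there are no closed formulas, and the equality of profits is false. What survives is that \emph{a toehold never lowers the equilibrium profit, and raises it by less than the increase in the value of a single share}. For comparison, the profit itself has order $\sqrt N$ under simple majority.

The models are described in Section 2. Theorem~\ref{compare} compares toeholds of consecutive sizes. It shows that the equality of profits found in \cite{BBVT} characterizes the value functions with a single threshold, apart from the case where the no-toehold offer already succeeds surely. Theorem~\ref{market} bounds the profit in every Nash equilibrium of every market of the above kind. For a single threshold the profit is exactly that of the no-toehold strategy, even with secret purchases (Corollary~\ref{neutral}). In Section 3, Theorem~\ref{gain} shows that the largest possible gain is $1-\Theta(N^{-1/2})$. Theorem~\ref{tail} shows that a toehold much larger than $\sqrt N$ makes the takeover almost certain, provided that a fixed fraction $\theta<1$ of the shares secures the full value. Section 4 collects the conclusions.

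For a single threshold, the no-toehold formulas go back to \cite{BL}, and offers by an investor who already owns shares occur in \cite{HP}; we do not claim the formulas for these offers as new. The monotonicity proof uses the interval dominance argument of Quah and Strulovici \cite{QS}. Bounding a seller's price by her payoff after a refusal is a standard device in contracting with externalities, see Segal \cite{S}. To our knowledge, Theorems~\ref{compare}--\ref{tail} have not appeared before.

\section{Models}

A firm has $N\ge2$ shareholders with one share each. All agents are risk neutral. If the investor ends up with $s$ shares, every share is worth $v(s)$, where
$$0=v(0)\le v(1)\le\dots\le v(N)=1.$$
We call $v$ a \emph{value function}, put $w_k=v(k)-v(k-1)$, and call $k$ a \emph{jump} if $w_k>0$. The largest jump is denoted by $K$. If it is the only jump, $v$ is a \emph{threshold function}. The model of \cite{BBVT} is the threshold function with $N=2n+1$ and $K=n+1$.

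One may read $v(s)$ as the probability that $s$ shares give control, when nobody knows in advance how many shares will be needed. Accordingly, we call the expected final value of a share the \emph{probability of takeover}.

Write $b(n,j;\sigma)=\binom nj\sigma^j(1-\sigma)^{n-j}$, which is zero unless $0\le j\le n$, and let $S_n$ be a binomial random variable with parameters $n,\sigma$.

Suppose that the investor is known to own $t<N$ shares. He offers a price $X$ to the other $m=N-t$ shareholders and must buy all shares that are tendered. If they tender independently with probability $\sigma$, then the probability of takeover and the expected payoff of a shareholder who keeps her share are, respectively,
$$p_t(\sigma)=\E\, v(t+S_m),\qquad x_t(\sigma)=\E\, v(t+S_{m-1}).$$
For $0<\sigma<1$ the pair $(X,\sigma)$ is an equilibrium exactly when $X=x_t(\sigma)$. For $\sigma=1$ the lowest equilibrium price is $x_t(1)$, and for $\sigma=0$ nothing is paid. So we may always take $X=x_t(\sigma)$. Each of the $m$ shareholders then expects $x_t(\sigma)$, and the investor expects the rest of the value of the firm:
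$$W_t(\sigma)=Np_t(\sigma)-m\,x_t(\sigma).$$
As in \cite{BBVT}, he chooses the pair $(X,\sigma)$ that is best for him. Let $\sigma_t$ be a maximum point of $W_t$ on $[0,1]$; if there are several, we fix any one of them. Put
$$X_t=x_t(\sigma_t),\qquad P_t=p_t(\sigma_t),\qquad V_t=W_t(\sigma_t).$$
For $K\le t<N$ we have $p_t=x_t=1$ and $W_t=t$. We use these equalities as definitions for $t=N$, and set $\sigma_t=K/N$ for all $t\ge K$. Note that always $X_t\le P_t$.

\smallskip
$\mathbf 0.$ In the \emph{no-toehold strategy} the investor makes the offer at once. His expected profit is $\Pi_0=V_0$.

\smallskip
$\mathbf 1.$ In the \emph{toehold strategy} $\mathcal S_t$ he first buys $t$ shares, one at a time. For the share number $j+1$ he pays $X_j$, which is what its owner would expect if the offer were made at that moment. His expected profit is
$$\Pi_t=V_t-\sum_{j=0}^{t-1}X_j .$$
The strategy $\mathcal S_1$ is the toehold strategy of \cite{BBVT}. These prices will be justified by Theorem~\ref{market}.

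We now compare $\mathcal S_t$ with $\mathcal S_{t+1}$. For $t\ge K$ all parameters stay the same, so let $t<K$. For $t<k\le N$ put $\beta_{t,k}=w_k\,b(m-1,k-t-1;\sigma)$, and define the following polynomials in $\sigma$:
$$R_t=\sum_{k>t}\beta_{t,k},\qquad D_t=\sum_{k>t}(k-N\sigma)\beta_{t,k},\qquad Q_t=\sum_{k>t}(k-N\sigma)^2\beta_{t,k}.$$

\smallskip
\emph{Three identities.} For any function $f$, with $\Delta f(s)=f(s+1)-f(s)$,
$$\E f(S_n)=\E f(S_{n-1})+\sigma\,\E\Delta f(S_{n-1}),\qquad \tfrac{d}{d\sigma}\E f(S_n)=n\,\E\Delta f(S_{n-1}).$$
Taking $f(s)=v(t+s)$ and $n=m$, we get
\begin{equation}\label{p}
p_t-x_t=\sigma R_t,\qquad p_{t+1}-p_t=(1-\sigma)R_t,\qquad p_t'=mR_t.
\end{equation}
Taking $n=m-1$ and using $(m-1)(1-\sigma)b(m-2,j;\sigma)=(m-1-j)b(m-1,j;\sigma)$ with $j=k-t-1$, we get
\begin{equation}\label{x}
(m-1)(x_{t+1}-x_t)=(1-\sigma)x_t'=\sum_{k>t}(N-k)\beta_{t,k}.
\end{equation}
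(For $m=1$ all three expressions vanish.) Since
$$N(1-\sigma)R_t-\sum_{k>t}(N-k)\beta_{t,k}=D_t$$
and $W_{t+1}-W_t-x_t=N(p_{t+1}-p_t)-(m-1)(x_{t+1}-x_t)$, it follows that
\begin{align}
(1-\sigma)W_t'&=mD_t,\label{A}\\
W_{t+1}&=W_t+x_t+D_t.\label{B}
\end{align}
If $t+1<K$, then $(m-1)\sigma\beta_{t+1,k}=(k-t-1)\beta_{t,k}$ for $k>t+1$. Multiply this by $k-N\sigma$, write $k-t-1=(N\sigma-t-1)+(k-N\sigma)$, and sum over $k$. The result is
\begin{equation}\label{C}
(m-1)\,\sigma D_{t+1}=(N\sigma-t-1)D_t+Q_t.
\end{equation}

\smallskip
\emph{The tendering probability.} The polynomial $D_t$ is positive on $(0,\frac{t+1}N)$ and negative on $(\frac KN,1)$. By \eqref{A},
\begin{equation}\label{foc}
\frac{t+1}N\le\sigma_t\le\frac KN\qquad\text{and}\qquad D_t(\sigma_t)=0.
\end{equation}
The equality holds also if $\sigma_t=1$, since \eqref{A} gives $D_t(1)=0$.

We claim that $\sigma_t\le\sigma_{t+1}$. For $t+1=K$ both numbers equal $K/N$. For $t+1<K$, the identities \eqref{A} and \eqref{C} give on $(0,1)$
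\begin{equation}\label{ido}
W_{t+1}'=\alpha W_t'+\frac{Q_t}{\sigma(1-\sigma)},\qquad\text{where }\ \alpha(\sigma)=\frac{N\sigma-t-1}{m\sigma}.
\end{equation}
Assume that $\sigma_{t+1}<\sigma_t$. On $[\sigma_{t+1},\sigma_t]$ the function $\alpha$ is increasing, and it is positive because $\sigma_{t+1}\ge\frac{t+2}N$. In the interior of this interval $Q_t\ge(K-N\sigma)^2\beta_{t,K}>0$. The function $G=V_t-W_t$ is nonnegative and vanishes at $\sigma_t$. Integrating by parts, we obtain
$$W_{t+1}(\sigma_t)-W_{t+1}(\sigma_{t+1})>-\int_{\sigma_{t+1}}^{\sigma_t}\alpha G'\,d\sigma
=(\alpha G)(\sigma_{t+1})+\int_{\sigma_{t+1}}^{\sigma_t}\alpha' G\,d\sigma\ge0.$$
This contradicts the choice of $\sigma_{t+1}$ and proves the claim.

The functions $x_t(\sigma)$ and $p_t(\sigma)$ are nondecreasing in both $t$ and $\sigma$, by \eqref{p} and \eqref{x} (and since $x_N=1$). Hence $X_t\le X_{t+1}$ and $P_t\le P_{t+1}$. As $v(t)<1$, we have $P_t=1$ exactly when $\sigma_t=1$. If $\sigma_t<1$, then
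$$P_{t+1}-P_t\ge p_{t+1}(\sigma_t)-p_t(\sigma_t)=(1-\sigma_t)R_t(\sigma_t)>0.$$

\smallskip
\emph{The profit.} We have $\Pi_{t+1}-\Pi_t=V_{t+1}-V_t-X_t$. By \eqref{B} and \eqref{foc},
\begin{equation}\label{low}
V_{t+1}\ge W_{t+1}(\sigma_t)=V_t+X_t.
\end{equation}
For the opposite estimate we show that $D_t(\sigma_{t+1})\le0$. If $t+1=K$, then $\sigma_{t+1}=\sigma_t$ and this value is zero. Otherwise we evaluate \eqref{C} at $\sigma_{t+1}$, where $D_{t+1}=0$, $N\sigma_{t+1}-t-1\ge1$ and $Q_t\ge0$. Now \eqref{B} yields
$$V_{t+1}\le W_t(\sigma_{t+1})+x_t(\sigma_{t+1})\le V_t+X_{t+1}.$$

It remains to see when \eqref{low} is an equality. If $\sigma_t=1$, then $\sigma_{t+1}=1$. If $K$ is the only jump greater than $t$, then $D_t=(K-N\sigma)\beta_{t,K}$, so $\sigma_t=K/N$ and hence $\sigma_{t+1}=K/N$. In both cases equality holds. In the remaining case $0<\sigma_t<1$ and at least two jumps are greater than $t$. Then $t+1<K$, and $Q_t(\sigma_t)>0$ because at most one of the jumps equals $N\sigma_t$. By \eqref{ido}, $W_{t+1}'(\sigma_t)>0$. So $\sigma_t$ does not maximize $W_{t+1}$, and \eqref{low} is strict.

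We have proved the following.

\begin{theorem}\label{compare}
For every value function and every $0\le t<N$:
\begin{enumerate}
\item $\sigma_t\le\sigma_{t+1}$, $X_t\le X_{t+1}$ and $P_t\le P_{t+1}$, and the last inequality is strict unless $P_t=1$;
\item $X_t\le V_{t+1}-V_t\le X_{t+1}$, that is, $0\le\Pi_{t+1}-\Pi_t\le X_{t+1}-X_t$;
\item $\Pi_{t+1}=\Pi_t$ if and only if $P_t=1$ or $v$ has only one jump greater than $t$; in all other cases $\Pi_{t+1}>\Pi_t$ and $\sigma_{t+1}>\sigma_t$.
\end{enumerate}
In particular, $0\le\Pi_t-\Pi_0\le X_t-X_0$ for all $t\le N$. If $P_0<1$, then $\Pi_1=\Pi_0$ if and only if $v$ is a threshold function.
\end{theorem}

For $t=0$ the identities \eqref{p} give a formula which we shall use several times:
\begin{equation}\label{W0}
W_0(\sigma)=N\sigma R_0(\sigma)=\sigma p_0'(\sigma)=\sum_{k=1}^Nk\,w_k\,b(N,k;\sigma).
\end{equation}
Together with Theorem~\ref{compare} it yields all parameters in the threshold case.

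\begin{corollary}\label{threshold}
If $v$ is a threshold function, then for all $0\le t\le N$
$$\sigma_t=\frac KN,\qquad \Pi_t=K\,b\Big(N,K;\frac KN\Big).$$
For $t<K$ we have $X_t=\Pr(S_{N-t-1}\ge K-t)$ and $P_t=\Pr(S_{N-t}\ge K-t)$, where $\sigma=K/N$.
\end{corollary}

For $N=2n+1$, $K=n+1$ and $t\in\{0,1\}$ these are Theorems 1 and 2 of \cite{BBVT}.

\smallskip
$\mathbf 2.$ So far the prices of the toehold were prescribed. We now let them be set in equilibrium. A \emph{market} is a finite game in extensive form with perfect recall, played by the investor and the $N$ shareholders. It may have chance moves and imperfect information. Some actions of the shareholders are called \emph{sales}. A sale transfers the share to the investor at once and for good, so each shareholder makes at most one sale in a play. A seller $i$ receives from the investor a price $c_i$, which may depend on the whole play. There are no other payments. We require that:
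\begin{itemize}
\item[(M1)] at each information set of a shareholder, some action is not a sale;
\item[(M2)] the investor has a strategy under which no sale occurs, whatever the others do;
\item[(M3)] at the end the number $T$ of sales is disclosed, and the tender offer $(X_T,\sigma_T)$ follows.
\end{itemize}
Thus a seller gets $c_i$, every other shareholder gets $X_T$, and the investor gets $V_T-\sum c_i$, the sum being taken over the sellers. The market has \emph{cap} $h\le N$ if $T\le h$ in every play.

This definition covers public and secret offers, simultaneous offers, repeated rounds, and any finite bargaining procedure in which the seller has the last word.

\begin{theorem}\label{market}
Let $v$ be any value function. In every Nash equilibrium, pure or mixed, of every market with cap $h$, the expected profit $\Pi$ of the investor satisfies
$$\Pi_0\le\Pi\le\E\,\Pi_T\le\Pi_h.$$
Moreover, every shareholder expects at least $X_0$, and the probability of takeover is at least $P_0$. For each $h\le N$ some market with cap $h$ has a subgame perfect equilibrium in which the investor follows $\mathcal S_h$ and earns $\Pi_h$.
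\end{theorem}

\begin{proof}
The bound $\Pi\ge V_0=\Pi_0$ follows from (M2). For the upper bound, draw the pure strategies of all players according to the equilibrium, and draw an outcome at every chance node. This determines a play. Let $A_i$ be the event that shareholder $i$ sells in this play, and on $A_i$ let $r_i$ be the number of sales which precede hers.

By (M1) we can choose, at each information set of $i$, an action which is not a sale. Consider the deviation in which $i$ draws the same pure strategy but replaces each sale by the chosen action. Keep all other draws fixed. Outside $A_i$ the play does not change. On $A_i$ it does not change before the node at which she sold, so the first $r_i$ sales still take place. The new toehold $T'$ is therefore at least $r_i$, and she gets $X_{T'}\ge X_{r_i}$ by Theorem~\ref{compare}(1). The deviation is not profitable, so
$$\E\,[c_i\mathbf 1_{A_i}]\ge\E\,[X_{r_i}\mathbf 1_{A_i}].$$
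In each play the numbers $r_i$ of the sellers are exactly $0,1,\dots,T-1$. Summing over $i$, we get
$$\Pi\le\E\Big[V_T-\sum_{j<T}X_j\Big]=\E\,\Pi_T\le\Pi_h,$$
the last inequality by Theorem~\ref{compare}(2). The same deviation guarantees shareholder $i$ at least $X_0$, and $\E P_T\ge P_0$ by Theorem~\ref{compare}(1).

For the last assertion take the following market with at most $h$ rounds. In each round the investor either stops or publicly offers one of the remaining shareholders a price from a finite set containing $X_0,\dots,X_{h-1}$. A refusal closes the market. When the toehold is $t<h$, let the investor offer $X_t$, and let a shareholder accept exactly the prices that are at least $X_t$. She acts optimally, since a refusal gives her $X_t$. Against these strategies the investor, starting from $t$, can get at most
$$\max_{t\le s\le h}\Big(V_s-\sum_{j=t}^{s-1}X_j\Big)=V_t+\max_{t\le s\le h}(\Pi_s-\Pi_t).$$
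The maximum is attained at $s=h$, which is what his strategy gives.
\end{proof}

\begin{corollary}\label{neutral}
Let $v$ be a threshold function.
\begin{enumerate}
\item In every Nash equilibrium of every market the investor expects exactly $\Pi_0=K\,b(N,K;K/N)$.
\item In the market with cap $K$ constructed above, he can take over the firm with probability $1$ in a subgame perfect equilibrium. This remains true without the rule that a refusal closes the market.
\item Let $K<N$. If the market consists of one round of offers, which the shareholders accept or refuse simultaneously, then $T\le1$ almost surely in every Nash equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
Item (1) and the first part of (2) follow from Theorem~\ref{market} and Corollary~\ref{threshold}. Without the rule, let the investor choose to stop after any refusal. A refusal at toehold $t$ still gives $X_t$, so the shareholders act optimally. Since $V_s-\sum_{j=t}^{s-1}X_j=V_t$ for all $s\ge t$, the investor cannot get more than $V_t$ from toehold $t$, and his strategy gives $V_t$.

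In (3), the deviation used above has $T'=T-1$ on $A_i$. Therefore
$$\Pi_0=\Pi\le\Pi_0-\E\sum_{j<T}(X_{T-1}-X_j).$$
The terms of the sum are nonnegative, and $X_1>X_0$ by \eqref{x}. Hence $T\ge2$ has probability zero.
\end{proof}

\begin{remark}
It matters that sales are final. Let $v$ be a threshold function with $2\le K<N$, and suppose that the investor can offer $X_0$ to $K$ shareholders on the condition that all of them accept. Unanimous acceptance is then an equilibrium. It gives him $K(1-X_0)$, which exceeds $\sum_{j<K}(1-X_j)=\Pi_K=\Pi_0$.
\end{remark}

\subsection{Two firms with three shareholders}
Let $N=3$ and $K=2$. For the threshold function we have:
\begin{itemize}
\item $\sigma_0=\sigma_1=\frac23$, $X_0=\frac49$ and $X_1=\frac23$;
\item $P_0=\frac{20}{27}$, $P_1=\frac89$ and $P_2=1$;
\item $\Pi_0=\Pi_1=\Pi_2=\frac89$.
\end{itemize}
Now let $v(1)=\frac12$ and $v(2)=v(3)=1$. Then $W_0(\sigma)=\frac32(\sigma-\sigma^3)$ and $x_0(\sigma)=\sigma$, and we find:
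\begin{itemize}
\item $\sigma_0=X_0=\frac1{\sqrt3}$, whereas $\sigma_1=\frac23$ and $X_1=\frac56$;
\item $P_0=\frac4{3\sqrt3}$, $P_1=\frac{17}{18}$ and $P_2=1$;
\item $\Pi_0=\frac1{\sqrt3}\approx0.577$ and $\Pi_1=\Pi_2=\frac76-\frac1{\sqrt3}\approx0.589$.
\end{itemize}
So a second jump already makes the toehold strictly profitable.

\section{Explicit bounds for the parameters of the models}

In this section we estimate the gain $\Pi_t-\Pi_0$ and the probability $P_t$ uniformly in the value function. Our tool is the relative entropy
$$d(\rho,q)=\rho\ln\frac\rho q+(1-\rho)\ln\frac{1-\rho}{1-q}=\int_q^\rho\frac{\rho-u}{u(1-u)}\,du,$$
defined for $0<q<1$ and $0\le\rho\le1$.

\begin{theorem}\label{gain}
\begin{enumerate}
\item For every value function and every $t\le N$,
$$0\le\Pi_t-\Pi_0\le1-\frac1{10\sqrt N}.$$
The same bounds hold for $\Pi-\Pi_0$ in every Nash equilibrium of every market.
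\item There is an absolute constant $C$ such that for every sufficiently large $N$ some value function satisfies
$$\Pi_1-\Pi_0\ge1-\frac C{\sqrt N},\qquad P_0\le\frac C{\sqrt N},\qquad P_1\ge1-\frac C{\sqrt N}.$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{tail}
For every value function whose largest jump $K$ is less than $N$, and every $t\le N$,
$$1-P_t\le1-X_t\le\exp\Big(1-\frac{(N-K)\,t^2}{2KN}\Big).$$
For threshold functions with $N\to\infty$, $K/N\to\theta\in(0,1)$ and $t/\sqrt N\to\tau<\infty$,
$$P_t\to\Phi\Big(\tau\sqrt{\tfrac{1-\theta}\theta}\Big),$$
where $\Phi$ is the standard normal distribution function. Consequently, the factor $\frac12$ in the exponent cannot be replaced by a larger constant.
\end{theorem}

The proofs use two standard estimates.

\begin{lemma}\label{entropy}
We have $2(\rho-q)^2\le d(\rho,q)\le\frac{(\rho-q)^2}{q(1-q)}$. If $\rho>q$, then also $d(\rho,q)\ge\frac{(\rho-q)^2}{2\rho(1-q)}$.
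\end{lemma}

\begin{proof}
For the upper bound apply $\ln y\le y-1$ to both logarithms. For the lower bounds use $u(1-u)\le\frac14$ and $u(1-u)\le\rho(1-q)$, respectively, in the integral.
\end{proof}

\begin{lemma}[Hoeffding {\cite[Theorem 1]{H}}]\label{hoeffding}
If $H$ is binomial with parameters $n,q$ and $0<q<\rho\le1$, then $\Pr(H\ge\rho n)\le e^{-nd(\rho,q)}$. In particular, for $\varepsilon>0$ each of the events $H\ge(q+\varepsilon)n$ and $H\le(q-\varepsilon)n$ has probability at most $e^{-2n\varepsilon^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{gain}]
1. The statement about markets follows from the first one and Theorem~\ref{market}. If $P_0=1$, then $\Pi_t=\Pi_0$ for all $t$ by Theorem~\ref{compare}. So let $\sigma=\sigma_0\in[\frac1N,1)$. Since $0\le\Pi_t-\Pi_0\le1-X_0$, it suffices to show that $X_0\ge\frac1{10\sqrt N}$.

By \eqref{W0}, the numbers
$$\pi_k=\frac{k\,w_k\,b(N,k;\sigma)}{V_0}=\frac{N\sigma\beta_{0,k}}{V_0}$$
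form a probability distribution. The equality $D_0(\sigma)=0$ says that $\sum_kk\pi_k=N\sigma$. For $0<u<1$, Jensen's inequality gives
$$\frac{W_0(u)}{V_0}=\sum_k\pi_k\Big(\frac u\sigma\Big)^k\Big(\frac{1-u}{1-\sigma}\Big)^{N-k}\ge e^{-Nd(\sigma,u)}.$$
Put $r=\frac{1-\sigma}\sigma<N$ and $\delta=\frac12\sqrt{r/N}<\frac12$. For $(1-\delta)\sigma\le u\le\sigma$ we have $u(1-u)\ge\frac12\sigma(1-\sigma)$, so Lemma~\ref{entropy} gives $Nd(\sigma,u)\le2N\delta^2/r=\frac12$. Since $p_0'(u)=W_0(u)/u$, $p_0(0)=0$ and $p_0(1)=1$, we obtain
$$P_0=\int_0^\sigma\frac{W_0(u)}u\,du\ge e^{-1/2}\delta V_0\ge\frac3{10}V_0\sqrt{\frac rN}$$
and
$$1-P_0=\int_\sigma^1\frac{W_0(u)}u\,du\le V_0\ln(1+r)\le V_0\sqrt r.$$
Thus $P_0\ge\frac3{10}(1-P_0)/\sqrt N$, which implies $P_0\ge\frac1{5\sqrt N}$. Finally,
$$
\begin{aligned}
X_0&=\sum_kw_k\Pr(S_{N-1}\ge k)\ge\sum_kw_k\,b(N-1,k;\sigma)=\sum_kw_k\,b(N,k;\sigma)\frac{N-k}{N(1-\sigma)}\\
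&\ge\frac{V_0}N\sum_k\pi_k\frac{N-k}{N(1-\sigma)}=\frac{V_0}N=P_0-X_0.
\end{aligned}
$$
Hence $X_0\ge P_0/2\ge\frac1{10\sqrt N}$.

\smallskip
2. Put $\ell=\lfloor N/2\rfloor$ and
$$\varepsilon=\frac{1+N^{-1/2}}{\ell\,b(N,\ell;\ell/N)}.$$
By Stirling's formula $\varepsilon=O(N^{-1/2})$. Let $w_\ell=c\varepsilon$, let $w_k=c/k$ for $\frac34N\le k\le N$, and let all other $w_k$ vanish. Here $c$ is chosen so that $\sum w_k=1$; thus $c\to1/\ln\frac43$ as $N\to\infty$. By \eqref{W0},
$$W_0(\sigma)/c=\varepsilon\ell\,b(N,\ell;\sigma)+\Pr\big(S_N\ge\tfrac34N\big).$$
The first summand attains its maximum $1+N^{-1/2}$ at $\sigma=\ell/N$. For $\sigma\ge\frac58$ it is at most $\varepsilon\ell e^{-N/32}$ by Lemma~\ref{hoeffding}, and this is less than $N^{-1/2}$ for large $N$. Hence $\sigma_0<\frac58$. Then the second summand at $\sigma_0$ is at most $e^{-N/32}$, and so
$$V_0\le c\big(1+N^{-1/2}+e^{-N/32}\big),\qquad X_0\le P_0\le c\varepsilon+e^{-N/32}.$$
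On the other hand,
$$V_1\ge W_1(1)=N-(N-1)v(N-1)=1+(N-1)w_N=1+c-\frac cN.$$
Therefore $\Pi_1-\Pi_0=V_1-X_0-V_0\ge1-O(N^{-1/2})$. It remains to note that $P_1\ge X_1\ge\Pi_1-\Pi_0$ by Theorem~\ref{compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tail}]
Put $a=\frac{N-K}{2KN}$. We mark by a superscript $(k)$ the parameters of the threshold function with jump $k\le K$.

1. We first show that
\begin{equation}\label{single}
1-X^{(k)}_{i-1}\le e^{-ai^2}\qquad(1\le i\le N).
\end{equation}
For $i>k$ the left side is zero. For $i\le k$ put $n=N-i$, $q=\frac{N-k}N$ and $\rho=\frac{N-k}n=\frac{Nq}n$. By Corollary~\ref{threshold}, the left side is $\Pr(H\ge\rho n)$, where $H$ is binomial with parameters $n,q$ and counts the shareholders who do not tender. Since $\rho-q=iq/n$, Lemma~\ref{entropy} gives
$$n\,d(\rho,q)\ge\frac{i^2q}{2N(1-q)}=\frac{(N-k)i^2}{2kN}\ge ai^2,$$
and \eqref{single} follows from Lemma~\ref{hoeffding}.

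2. The function $W_s$ depends linearly on $v$, so $W_s=\sum_kw_kW_s^{(k)}$ and $V_s\le\sum_kw_kV_s^{(k)}$. We have $V_N=V_N^{(k)}=N$. Theorem~\ref{compare}(2) gives $V_i-V_{i-1}\le X_i$, and Corollary~\ref{threshold} gives $V_i^{(k)}-V_{i-1}^{(k)}=X_{i-1}^{(k)}$. Therefore, for every integer $0\le s\le N$,
$$\sum_{i=s+1}^N(1-X_i)\le V_s-s\le\sum_kw_k\sum_{i=s+1}^N\big(1-X^{(k)}_{i-1}\big)\le\sum_{i=s+1}^Ne^{-ai^2}.$$
By linear interpolation, for every real $s\in[0,N]$,
$$\int_s^N\big(1-X_{\lceil y\rceil}\big)\,dy\le\int_s^Ne^{-a\lceil y\rceil^2}dy\le\int_s^\infty e^{-ay^2}dy.$$

3. We pass from integrated tails to tails by a tangent line argument familiar from probability inequalities, see for example \cite{B}. If $2at^2<1$, the asserted bound exceeds $1$. Otherwise put $\lambda=2at$ and $s=t-1/\lambda\ge0$. The sequence $1-X_i$ is nonnegative and nonincreasing, and $ay^2\ge at^2+\lambda(y-t)$. Hence
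$$\frac{1-X_t}\lambda\le\int_s^N\big(1-X_{\lceil y\rceil}\big)\,dy\le\int_s^\infty e^{-at^2-\lambda(y-t)}dy=\frac{e^{1-at^2}}\lambda.$$
Since $X_t\le P_t$, the first assertion is proved.

4. For a threshold function $P_t=\Pr(H\le Nq)$, where $H$ is binomial with parameters $N-t$ and $q=\frac{N-K}N$. The mean of $H$ is $Nq-tq$, and
$$\frac{tq}{\sqrt{(N-t)q(1-q)}}\to z=\tau\sqrt{\tfrac{1-\theta}\theta}.$$
So $P_t\to\Phi(z)$ by the central limit theorem. Also $at^2\to z^2/2$, and $\ln(1-\Phi(z))\sim-z^2/2$ as $z\to\infty$. Taking $\tau$ large shows that the factor $\frac12$ cannot be increased.
\end{proof}

Combining the two parts of Theorem~\ref{tail} with Corollary~\ref{threshold}, we obtain the following for the firm of \cite{BBVT}.

\begin{corollary}
Under simple majority with $N=2n+1$ shareholders, all strategies $\mathcal S_t$ give the same profit. As $n\to\infty$, we have $P_t\to\Phi(\tau)$ if $t/\sqrt N\to\tau$, and $P_t\to1$ if and only if $t/\sqrt N\to\infty$.
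\end{corollary}

\section{Conclusion}

In the model with one investor, one share per shareholder and a symmetric equilibrium of the tender offer, a toehold has a small effect on profit and a large effect on control. If it is bought in a market satisfying (M1)--(M3), the investor's equilibrium gain is nonnegative and at most $1-\frac1{10\sqrt N}$, whatever the size of the toehold and the value function. The gain vanishes for a single threshold, and can be as large as $1-O(N^{-1/2})$ for other value functions. The probability of takeover increases strictly with each share of the toehold until it reaches $1$. Under simple majority, a toehold which is a vanishing fraction of the firm, but is large compared with $\sqrt N$, raises this probability from about $\frac12$ to about $1$ at no cost in expected profit.

\end{document}
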